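# On Identifying Nearly Perfect Tree-Structured Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgelt showed that every edge evaluation measure with a certain monotonicity property identifies a tree-structured perfect map by way of a maximum weight spanning tree. In this paper I remove the assumption that such a map exists. For an arbitrary distribution, the Kullback–Leibler divergence of the tree found is at most $3\kappa-2$ times that of the best tree. Here $\kappa$ compares the measure with mutual information on triples of attributes, and the number of attributes does not enter. The bound is optimal up to a factor of two. I apply it to mutual information estimated from a sample and to the $\chi^2$ measure, for which it addresses a question left open by Borgelt.

## 1 Introduction

Let $p$ be a probability distribution over a set $U$ of $n\ge3$ attributes with finite domains. An undirected graph on $U$ is an *independence map* of $p$ if every separation in it corresponds to a conditional independence in $p$. It is a *perfect map* if the converse holds as well [9].

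Most distributions have no tree-structured independence map, so in practice a tree serves as an approximation. A spanning tree $T$ represents the distribution $p_T$ that factorizes along $T$ and has the same edge marginals as $p$. Its quality is measured by the Kullback–Leibler divergence, for which Chow and Liu [5] showed

$$D(T):=\mathrm{KL}(p\,\|\,p_T)=\sum_{A\in U}H(A)-H(U)-\sum_{\{A,B\}\in T}I(A,B).\tag{1}$$

Here $H$ is entropy, $I$ is mutual information, and logarithms are natural. I write $D^*=\min_T D(T)$.

By (1), a maximum weight spanning tree for $I$ attains $D^*$. For other measures much less is known. Borgelt [3, Theorem 1] proved that a symmetric measure $m$ identifies a tree-structured perfect map if

$$m(C,AB)\ge m(C,B),\quad\text{with equality iff } C\perp\!\!\!\perp A\mid B,\tag{2}$$

where $AB=BA$ is the pair of $A$ and $B$ regarded as one attribute. (His statement says "only if", but his proof uses both directions.) He verified (2) for the $\chi^2$ measure and asked whether this measure also has an optimality property when no tree is a perfect map. Earlier, Valiveti and Oommen [12] had shown a $\chi^2$-based weight to be equivalent to $I$ on a restricted class of distributions, and had reported it to be almost as good in general.

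Later work has concentrated on sampling. Chatterjee and Vidyasagar [4] use a rank-based measure, but assume an exact polytree. For mutual information, a number of samples nearly linear in $n$ suffices if $D^*=0$ [1, 8], while $\Omega(n^2/\varepsilon^2)$ samples can be necessary to reach $D^*+\varepsilon$ in general [1]. Boix-Adserà, Bresler, and Koehler [2] treat nearly tree-structured Ising models under a local loss, for which they show that the spanning tree method fails. I know of no approximation guarantee for general measures satisfying (2).

In this paper I prove such a guarantee, with a factor that does not depend on $n$. Borgelt's identification theorem and the optimality theorem of Chow and Liu are two extreme cases of it. Section 2 contains the general result, and Section 3 applies it to specific measures.

## 2 Identifying Nearly Perfect Maps

Define the *strength* of a pair of attributes as

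$$\gamma(\{A,B\})=\min_{C\in U\setminus\{A,B\}}I(A,B\mid C).$$

For weights $w$ on pairs, $w(T)$ denotes the total weight of a tree $T$.

**Theorem 1.** *Let $p$ be an arbitrary distribution over $U$. Let $m$ be a symmetric evaluation measure, and let $\mu>0$ and $\kappa\ge1$ be such that for all distinct $A,B,C\in U$*

$$\mu\, I(C,A\mid B)\;\le\; m(C,AB)-m(C,B)\;\le\;\kappa\mu\, I(C,A\mid B).\tag{3}$$

*Then every maximum weight spanning tree $T$ for $m$ and every spanning tree $G$ satisfy*

$$\text{(a)}\quad D(T)\le(3\kappa-2)\,D(G),\qquad\qquad\text{(b)}\quad\sum_{e\in G\setminus T}\gamma(e)\le3\kappa\,D(G).$$

Condition (3) demands no more than (2). Under (2), the increment of $m$ and $I(C,A\mid B)$ are both zero or both positive. As there are finitely many triples, suitable $\mu$ and $\kappa$ exist for every $p$.

If $G$ is a perfect map, then $D(G)=0$ and all its edges have positive strength. Hence (b) gives $T=G$, which is Borgelt's theorem. If $m=I$, then $\kappa=1$ and (a) is the theorem of Chow and Liu.

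Exchanging edges one at a time would yield only the factor $1+(n-1)(\kappa-1)$, because the same violation of an independence may be charged for every exchange. The following two lemmas avoid this repeated charging.

Fix $G$. In the lemmas, *edge* means an edge of $G$, while a *link* is any pair of distinct attributes. For a link $\ell$, let $\pi(\ell)$ be the set of edges on the path in $G$ between its ends. An *exchange* $\varphi$ assigns to some edges $e$, called *occupied*, a link $\varphi(e)$ with $e\in\pi(\varphi(e))$. The other edges are *vacant*.

Write $e\to e'$ if $e$ is occupied and $e'\in\pi(\varphi(e))\setminus\{e\}$. The exchange is *acyclic* if this relation has no cycle. This is the unique matching condition known from matroid theory [11, Chapter 39]. The *gain* of $\varphi$ for weights $w$ is the sum of $w(\varphi(e))-w(e)$ over the occupied edges.

**Lemma 1.** *For all real link weights $w$ and every spanning tree $T$ there is an acyclic exchange with gain at least $\frac13\big(w(T)-w(G)\big)$.*

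*Proof.* Choose a root of $G$, drawn at the top. Let $<_1$ be a depth-first preorder of the nodes, and let $<_2$ be the preorder obtained by reversing the order of the children of every node. In both orders ancestors precede descendants and every subtree is an interval. A node outside the subtree of a node $B$ precedes $B$ in at least one of the two orders.

*Step 1: Clusters.* For real $\lambda$, a *$\lambda$-cluster* is a connected component of the forest on $U$ formed by the edges of weight at least $\lambda$. An *outlet* of a $\lambda$-cluster $F$ is a link of weight at least $\lambda$ with exactly one end in $F$, and it is directed away from $F$. Its path starts in $F$, leaves $F$ through an edge of weight less than $\lambda$, called its *exit*, and does not return. The exit either leads down from $F$ or is the edge above the top node of $F$.

I distinguish three types of clusters:

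- $F$ has *type* 0 if it has an outlet whose exit leads down.
- $F$ has *type* $i\in\{1,2\}$ if it does not have type 0 and has an outlet whose end node precedes the top node of $F$ in $<_i$.

Every cluster with an outlet has at least one type. Let $\nu_i(\lambda)$ be the number of $\lambda$-clusters of type $i$.

The number of edges of weight at least $\lambda$ is $n$ minus the number of $\lambda$-clusters. The links of $T$ of weight at least $\lambda$ form a forest, and none of them leaves a cluster without outlet. Their number is therefore at most $n$ minus the number of clusters without outlet. So the second count exceeds the first by at most $\nu_0(\lambda)+\nu_1(\lambda)+\nu_2(\lambda)$. Since $T$ and $G$ have the same size, integration over $\lambda$ gives

$$w(T)-w(G)\le\sum_{i=0}^2\int_{-\infty}^{\infty}\nu_i(\lambda)\,d\lambda .$$

It thus suffices to construct, for each $i$, an acyclic exchange with gain at least $\int\nu_i$.

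*Step 2: Moves.* Each of the three constructions starts from the empty exchange, assigns directed links, and maintains the following property:

> $(*)$ If $e$ is occupied, then $\varphi(e)$ and all edges preceding $e$ on the path of $\varphi(e)$ have weight at least $w(e)$.

By $(*)$, the link of an occupied edge inside a $\lambda$-cluster $F$ starts in $F$ and has weight at least $\lambda$. Hence either its path stays in $F$ or it is an outlet of $F$. In the latter case I call the edge *open*.

A *move* for a $\lambda$-cluster $F$ and an outlet $\ell$ of $F$ consists of two operations:

1. If $F$ has open edges, choose one, $e'$, from which no other open edge of $F$ can be reached by $\to$. Such an edge exists by acyclicity. Vacate $e'$ and replace $\ell$ by the link that $e'$ carried.
2. Assign $\ell$ to its exit $e$. In all uses below, $e$ is vacant beforehand.

A move preserves $(*)$. It raises the gain by $w(\ell)-w(e)$ if there was no open edge, and by $w(e')-w(e)$ otherwise. In both cases the increase is at least $\lambda-w(e)$.

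A move also preserves acyclicity, provided that

> $(\dagger)$ $e$ cannot be reached from the edges that follow it on the path of $\ell$.

Indeed, a new cycle must pass through $e$, so by $(\dagger)$ it must lead from an edge of $\pi(\ell)$ inside $F$ back to $e$. To leave $F$ it needs an open edge. If there were open edges at all, then every edge of $\pi(\ell)$ inside $F$ is either $e'$, which is now vacant, or a former successor of $e'$. By the choice of $e'$, no remaining open edge can be reached from these.

In each construction an edge $e$ will serve as the exit in at most one move, whose level I call $\lambda(e)$. The final gain is then at least $\sum_e(\lambda(e)-w(e))$, summed over these edges. It is therefore enough to ensure that for all $\lambda$

$$\nu_i(\lambda)\le\big|\{e: w(e)<\lambda\le\lambda(e)\}\big|.\tag{4}$$

*Step 3: Type 0.* Let $\lambda$ run through the distinct link weights in decreasing order. For each $\lambda$-cluster $F$ of type 0 from which no occupied edge leads down, make a move with an outlet whose exit leads down.

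By induction, every assigned link traverses its edge downward. Indeed, a link taken from $e'$ is already descending at $e'$, so its exit leads down too. In particular the exit $e$ is vacant.

To check $(\dagger)$, let $e''$ be an occupied edge below $e$. It received its link at a level $\lambda''\ge\lambda>w(e)$, as the exit of the $\lambda''$-cluster containing its upper node. That cluster does not contain the edge $e$ and therefore lies below $e$. Hence the whole path of $\varphi(e'')$ lies below $e$. So from edges below $e$ only edges below $e$ can be reached.

An edge is vacated only when it lies inside a cluster, and it then does so at all later levels. Thus no edge serves twice as an exit. Once level $\lambda$ is completed, every $\lambda$-cluster of type 0 has an occupied edge leading down from it, and different clusters have different such edges. This proves (4) when $\lambda$ is a link weight. Both sides of (4) are constant on each interval $(\lambda',\lambda]$ between consecutive link weights and vanish outside these intervals, so (4) holds everywhere.

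*Step 4: Type $i\in\{1,2\}$.* For an edge $e$ with lower node $B$, let $\lambda(e)$ be the largest $\lambda$ for which $B$ is the top node of a $\lambda$-cluster of type $i$. Ignore $e$ if there is no such $\lambda$. The cluster of the root never has type $i$, so (4) holds by definition.

Process the remaining edges in decreasing $<_i$-order of their lower nodes. For $e$ with lower node $B$, make a move with the $\lambda(e)$-cluster $F$ of $B$ and an outlet that ends before $B$. Since $F$ does not have type 0, the exit is $e$, whichever link is finally used. This edge is vacant, because it has not been processed before.

By induction, every assigned link ends before the lower node of its edge. Indeed, a link taken from $e'$ ends outside the subtree of $B$ and before some node of that subtree, hence before $B$.

Now consider an edge that follows $e$ on the path. Its lower node is a proper ancestor of $B$, the end node of the link, or an ancestor of that end node. In each case it precedes $B$. The edge has therefore not been processed and is vacant, which gives $(\dagger)$. □

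For a link $\ell=\{A,C\}$ and an edge $e=\{A',C'\}\in\pi(\ell)$, let the names be chosen so that the path visits $A,A',C',C$ in this order. The cases $A=A'$ and $C=C'$ are allowed. Put

$$d(\ell,e)=I(AA',CC')-I(A',C').$$

**Lemma 2.** *Every acyclic exchange $\varphi$ satisfies $\sum_{e\ \mathrm{occupied}}d(\varphi(e),e)\le D(G)$.*

*Proof.* By acyclicity the edges can be ordered so that every occupied edge $e$ comes after all other edges of $\pi(\varphi(e))$. Insert them in this order into the empty graph on $U$. The edge $e$ joins two components with attribute sets $X_e$ and $Y_e$, and it lowers the sum of the entropies of the components by $I(X_e,Y_e)$. Hence (1) becomes

$$D(G)=\sum_{e\in G}\big(I(X_e,Y_e)-I(e)\big).$$

Every term is nonnegative. If $e$ is occupied, the rest of the path of $\varphi(e)$ is already present when $e$ is inserted. So one component contains $A,A'$ and the other contains $C,C'$, and the term is at least $d(\varphi(e),e)$. □

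*Proof.* (of Theorem 1)
Rescale $m$ so that $\mu=1$. Subtracting from (3) the same condition with $A$ and $B$ interchanged yields

$$m(C,A)-m(C,B)\le\kappa\,I(C,A\mid B)-I(C,B\mid A).\tag{5}$$

This is trivially true for $A=B$ as well. For $m=I$ and $\kappa=1$ it is an equation, by the chain rule.

Let $\ell$ and $e$ be as in the definition of $d$. As in [1], pass from $\ell$ to $e$ through the pair $\{A',C\}$. With

$$x=I(C,A\mid A')+I(A',C\mid C'),\qquad y=I(C,A'\mid A)+I(A',C'\mid C),$$

two applications of (5) and the symmetry of $m$ give

$$m(\ell)-m(e)\le\kappa x-y,\qquad I(\ell)-I(e)=x-y.\tag{6}$$

By the chain rule, $d(\ell,e)=I(A',C\mid C')+I(A,CC'\mid A')\ge x$. Moreover, $y\ge\gamma(e)$ if $\ell\ne e$: use the second term of $y$ if $C\ne C'$, and the first term otherwise.

For (a), take $w=m-I$. By (6), $w(\ell)-w(e)\le(\kappa-1)\,d(\ell,e)$. By Lemma 2, every acyclic exchange thus has gain at most $(\kappa-1)D(G)$. Using (1), the inequality $m(T)\ge m(G)$, and Lemma 1, we obtain

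$$D(T)-D(G)=I(G)-I(T)\le w(T)-w(G)\le3(\kappa-1)D(G).$$

For (b), take $w=m-\gamma$ on the edges of $G$ and $w=m$ on all other links. If $e\in\pi(\ell)$ and $\ell\ne e$, then $\ell\notin G$, and (6) gives $w(\ell)-w(e)\le\kappa\,d(\ell,e)$. For $\ell=e$ both sides vanish. The two lemmas now yield

$$\sum_{e\in G\setminus T}\gamma(e)\le m(T)-m(G)+\sum_{e\in G\setminus T}\gamma(e)=w(T)-w(G)\le3\kappa D(G).\qquad\square$$

The factor in (a) cannot be lowered below $(3\kappa-1)/2$, for any $\kappa$. To see this, let $G$ be the path $A_1A_2A_3A_4$ and let $T$ be the complementary path $A_2A_4A_1A_3$. Take independent random variables, one of entropy 1 for each set of three attributes and one of entropy $\kappa-1$ for each edge of $G$. Let each attribute consist of the variables of the sets and edges that contain it.

Every $I(C,A\mid B)$ then equals 1 or $\kappa$. So (3) holds with $\mu=1$ if $m(C,B)=1$ and $m(C,AB)=1+\kappa$ for all distinct attributes, and $T$ has maximum weight for this $m$. By (1), $D(G)=2$ and $D(T)=3\kappa-1$.

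The proof of Theorem 1 used only (5), which involves the weights of pairs alone. It also tolerates an additive error, which is needed for estimated weights.

**Theorem 2.** *Let $m$ be symmetric, and let $\kappa\ge1$ and $\eta\ge0$ be such that for all distinct $A,B,C\in U$*

$$m(C,A)-m(C,B)\le\kappa\,I(C,A\mid B)-I(C,B\mid A)+\eta.$$

*Then every maximum weight spanning tree $T$ for $m$ satisfies*

$$D(T)\le(3\kappa-2)D^*+2(n-1)\eta.$$

*Proof.* Let $D(G)=D^*$. The inequality in (6) acquires the term $2\eta$. Take $w=m-I$ on the edges of $G$ and $w=m-I-2\eta$ on all other links. Then again $w(\ell)-w(e)\le(\kappa-1)d(\ell,e)$, so the lemmas give $w(T)-w(G)\le3(\kappa-1)D^*$. Finally, $I(G)-I(T)\le w(T)-w(G)+2(n-1)\eta$. □

## 3 Edge Evaluation Measures

It remains to bound $\kappa$ and $\eta$ for concrete measures. I first consider mutual information computed from a sample, and then the $\chi^2$ measure and its relatives.

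### 3.1 Notation

Lowercase letters denote values of the corresponding attributes. For example, $p(c\mid a,b)$ stands for $P(C=c\mid A=a,B=b)$. Marginal distributions are written $p_A$ and $p_{CA}$. A hat marks a quantity computed from the relative frequencies in a sample, and $\hat{\mathbb E}$ is the sample mean. The symbol $\tilde O$ hides logarithmic factors.

### 3.2 Mutual Information

Estimated mutual information turns out to satisfy the condition of Theorem 2 with $\kappa$ close to 1, whatever the distribution is.

**Theorem 3.** *Let $p$ be arbitrary, with domains of size at most $k$, and let $\rho,\delta\in(0,1]$. Let $T$ be a maximum weight spanning tree for $\hat I$, computed from $N$ independent samples. Put $\Lambda=4+2\ln(kN)$ and $\tau=\ln(2n^3/\delta)$. Then with probability at least $1-\delta$*

$$D(T)\le(1+\rho)D^*+\frac nN\left(3k^2\ln(N+1)+\frac{147\,\Lambda\tau}{\rho}\right).$$

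*Proof.* Let $\xi=\rho/7$. For distinct $A,B,C$ consider the random variable

$$L=\ln\frac{p(C\mid A,B)}{p(C\mid B)},\qquad\text{with mean } J=I(C,A\mid B).$$

Summing over the support shows $\mathbb Ee^{-L}\le1$ and $\mathbb Ee^{L}\le\mathbb E[1/p(C\mid B)]\le k$. In particular, the nonnegative function $\psi(x)=x-1+e^{-x}$ satisfies $\mathbb E\psi(L)\le J$.

I bound the exponential moments of $L$ by a truncation of the kind customary for likelihood ratios (cf. [13]). For $|s|\le1/\Lambda\le1/4$ and all real $x$,

$$x^2e^{|sx|}\le5\Lambda\,\psi(x)+\frac{2e^x}{kN}.$$

There are three cases:

- For $x\le0$, a comparison of power series gives $x^2e^{|x|/3}\le2\psi(x)$.
- For $0\le x\le\Lambda$, the inequality $e^{-x}\ge(2-x)/(2+x)$ gives $x^2\le(2+x)\psi(x)$. Also $e^{|sx|}(2+x)\le5\Lambda$.
- For $x>\Lambda$, we have $x^2e^{x/4}\le9e^{x/2}\le9e^{-\Lambda/2}e^x\le2e^x/(kN)$.

Together with $e^u\le1+u+\frac12u^2e^{|u|}$ this yields

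$$\ln\mathbb Ee^{sL}\le sJ+s^2(3\Lambda J+1/N).$$

Chernoff's bound with $s=\pm\xi/(3\Lambda)$ shows that, except with probability $2e^{-\tau}$,

$$|\hat{\mathbb E}L-J|\le\xi J+\frac{4\Lambda\tau}{\xi N}.\tag{7}$$

By the method of types [6, Theorem 11.2.1], the divergence $\mathrm{KL}(\hat p_{CA}\|p_{CA})$ exceeds a number $z$ with probability at most $(N+1)^{k^2}e^{-Nz}$. Hence, except with probability $e^{-\tau}$,

$$\mathrm{KL}(\hat p_{CA}\|p_{CA})\le\frac{k^2\ln(N+1)+\tau}{N}.\tag{8}$$

With probability at least $1-2n^3e^{-\tau}=1-\delta$, the bounds (7) and (8) hold for all triples and pairs. Assume that they do.

Since divergences are nonnegative,

$$\hat H(C\mid B)\le-\hat{\mathbb E}\ln p(C\mid B),\qquad-\hat H(C\mid A)\le\hat{\mathbb E}\ln p(C\mid A)+\mathrm{KL}(\hat p_{CA}\|p_{CA}).$$

Let $L'$ be $L$ with $A$ and $B$ interchanged. Adding the two inequalities gives

$$\begin{aligned}
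\hat I(C,A)-\hat I(C,B)&\le\hat{\mathbb E}L-\hat{\mathbb E}L'+\mathrm{KL}(\hat p_{CA}\|p_{CA})\\
&\le(1+\xi)I(C,A\mid B)-(1-\xi)I(C,B\mid A)+\frac{k^2\ln(N+1)+9\Lambda\tau/\xi}{N}.
\end{aligned}$$

Now apply Theorem 2 to $m=\hat I/(1-\xi)$ with $\kappa=(1+\xi)/(1-\xi)$. The claim follows from $1/(1-\xi)\le7/6$ and $3\kappa-2=1+6\xi/(1-\xi)\le1+\rho$. □

Thus, for every fixed $\rho$ and every distribution, $\tilde O(nk^2/\varepsilon)$ samples give $D(T)\le(1+\rho)D^*+\varepsilon$. Choosing $\rho=\min\{1,\varepsilon/(2D^*)\}$ shows that $D(T)\le D^*+\varepsilon$ is reached with

$$\tilde O\!\left(\frac{nk^2}{\varepsilon}+\frac{nD^*}{\varepsilon^2}\right)$$

samples. The upper bounds of [1] are $\tilde O(nk^3/\varepsilon)$ for $D^*=0$ and $\tilde O(nk^2/\varepsilon+n^2/\varepsilon^2)$ in general. Since $D^*\le n\ln k$, the new bound implies both up to logarithmic factors, and it covers the range between them.

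### 3.3 $\chi^2$ Measure

In this subsection $p$ is strictly positive. Let $f$ be twice continuously differentiable on $(0,\infty)$ with $f''>0$. The associated $f$-divergence [7] defines the symmetric measure

$$m_f(C,A)=\sum_{c,a}p(c)\,p(a)\,f\!\left(\frac{p(c,a)}{p(c)\,p(a)}\right).$$

The choice $f(t)=t\ln t$ gives $I$, and $f(t)=(t-1)^2$ gives the $\chi^2$ measure without the sample size factor. Let $\alpha$ and $\beta$ be the smallest and the largest value of $p(c\mid a,b)/p(c)$, taken over all triples of distinct attributes and all their values.

**Theorem 4.** *The measure $m_f$ satisfies (3) with*

$$\kappa=\frac{\max_{\alpha\le t\le\beta}\,tf''(t)}{\min_{\alpha\le t\le\beta}\,tf''(t)}.$$

*Proof.* I use the familiar device of comparing the generating functions of two divergences (cf. [10]). Put $t_{abc}=p(c\mid a,b)/p(c)$. If $g$ is convex on $[\alpha,\beta]$, Jensen's inequality gives

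$$m_g(C,AB)-m_g(C,B)=\sum_{b,c}p(b)\,p(c)\left[\sum_ap(a\mid b)\,g(t_{abc})-g\Big(\sum_ap(a\mid b)\,t_{abc}\Big)\right]\ge0.$$

Let $\mu$ be the minimum in the statement. The functions $f(t)-\mu\,t\ln t$ and $\kappa\mu\,t\ln t-f(t)$ are convex on $[\alpha,\beta]$. As $m_g$ is linear in $g$, they yield the two inequalities in (3). □

**Corollary 1.** *Let $\theta$ be the smallest conditional probability $p(c\mid b)$ between two distinct attributes. Every maximum weight spanning tree $T$ for the $\chi^2$ measure satisfies*

$$D(T)\le\big(3\min\{\beta/\alpha,\ \theta^{-2}\}-2\big)\,D^*.$$

*Proof.* Here $tf''(t)=2t$, so Theorem 4 gives $\kappa=\beta/\alpha$. For the other bound, expanding the squares shows

$$\chi^2(C,AB)-\chi^2(C,B)=\sum_{a,b,c}p(a,b)\,\frac{\big(p(c\mid a,b)-p(c\mid b)\big)^2}{p(c)}.$$

Let $Q$ be the same sum without the denominators. Since $\theta\le p(c)\le1$, the increment lies in $[Q,Q/\theta]$.

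For probability vectors $u$ and $v$, Pinsker's inequality and $\ln x\le x-1$ give

$$\|u-v\|_2^2\le\tfrac12\|u-v\|_1^2\le\mathrm{KL}(u\|v)\le\sum_c\frac{(u_c-v_c)^2}{v_c}.$$

Hence $I(C,A\mid B)$ lies in $[Q,Q/\theta]$ as well, and (3) holds with $\mu=\theta$ and $\kappa=\theta^{-2}$. □

The factor in Corollary 1 depends on the marginals of $p$. The next theorem shows that some such dependence is unavoidable, and it determines all measures $m_f$ for which it can be dropped.

**Theorem 5.** *Let $\kappa_f=\sup_{t>0}tf''(t)\big/\inf_{t>0}tf''(t)\in[1,\infty]$. Let $R_f$ be the supremum of $D(T)/D^*$ over all attribute sets, all strictly positive $p$ with $D^*>0$, and all maximum weight spanning trees $T$ for $m_f$. Then*

$$\kappa_f\le R_f\le3\kappa_f-2.$$

*In particular, $R_f$ is finite iff $tf''(t)$ is bounded above and bounded away from zero. Moreover, $R_f=1$ iff $m_f$ is a positive multiple of $I$ plus a constant.*

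*Proof.* The upper bound follows from Theorems 1 and 4. For the lower bound fix $t_1,t_2>0$ and $0<r<t_1f''(t_1)/(t_2f''(t_2))$.

For a small fixed $s>0$ there is a strictly positive distribution $q$ of a pair $(X,Y)$ on $\{1,2,3\}^2$ with both marginals equal to $(s,s,1-2s)$ and with

$$q_{11}=t_1s^2,\qquad q_{22}=t_2s^2,\qquad q_{12}=q_{21}=s^2.$$

Add three signs $S_1,S_2,S_3\in\{-1,1\}$, with joint distribution

$$P(x,y,\sigma_1,\sigma_2,\sigma_3)=\frac{q_{xy}}8\Big(1+\epsilon_1\sigma_1\sigma_3\mathbf 1_{x=y=1}+\epsilon_2\sigma_2\sigma_3\mathbf 1_{x=y=2}\Big).$$

Let $A=(X,S_1)$, $B=(X,S_2)$, and $C=(Y,S_3)$. Put $h_i=q_{ii}\epsilon_i^2/2$, and let $\epsilon_1,\epsilon_2\to0$ subject to $h_2=rh_1$. Taylor expansion gives

$$\begin{aligned}
m_f(A,C)-m_f(X,Y)&\sim t_1f''(t_1)\,h_1,&\qquad I(C,A\mid B)&\sim h_1,\\
m_f(B,C)-m_f(X,Y)&\sim t_2f''(t_2)\,h_2,&\qquad I(C,B\mid A)&\sim h_2.
\end{aligned}$$

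Extend $f$ to $0$ by its limit, which may be $+\infty$. Then $m_f(A,B)=m_f(X,X)>m_f(X,Y)$ by strict convexity, because each ratio $q(x\mid y)/q(x)$ is a proper convex combination of $0$ and $1/q(x)$.

For small $\epsilon_i$ the pair $\{B,C\}$ is therefore strictly the lightest. So $T$ has center $A$, and $D(T)=I(C,B\mid A)\sim rh_1$. On the other hand, $0<D^*\le I(C,A\mid B)\sim h_1$.

Mixing in a small multiple of the uniform distribution makes $p$ strictly positive. It leaves $T$ unchanged and alters the ratio arbitrarily little. Hence $R_f\ge r$. The last assertion holds because $tf''(t)$ is constant iff $f$ is a multiple of $t\ln t$ plus an affine function. □

Borgelt [3] suggested that the $\chi^2$ tree might be optimal if the approximation is itself judged by a $\chi^2$ distance. For the usual distance

$$D_{\chi^2}(T)=\sum\frac{(p-p_T)^2}{p_T}$$

this fails, and no other choice of edge weights can repair it.

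**Theorem 6.** *No rule that selects a tree from the two-dimensional marginals of $p$ minimizes $D_{\chi^2}$ up to a universal constant factor, even for three attributes.*

*Proof.* Let $A,B\in\{0,1,2\}$ and $C\in\{0,1\}$. With rows indexed by $A$ and columns by $B$, let $p$ be proportional to

$$\begin{pmatrix}1&0&\epsilon+\epsilon^2\\ \epsilon^2&1&0\\ \epsilon&\epsilon^2&1\end{pmatrix}\ \text{for } C=0,\qquad\begin{pmatrix}0&\epsilon^2&0\\0&1&\epsilon^2\\ \epsilon^2&0&1\end{pmatrix}\ \text{for } C=1.$$

The sum of the two matrices is symmetric, and in each of them the row sums equal the column sums. Transposing both therefore gives a distribution $p'$ with the same two-dimensional marginals.

Let $\epsilon\to0$. Under $p$, the tree with center $B$ has

$$D_{\chi^2}=\sum_{a,b}p(a,b)\,\frac{\big(P(C=1\mid a,b)-P(C=1\mid b)\big)^2}{P(C=1\mid b)\,P(C=0\mid b)}=O(\epsilon).$$

Indeed, for $b=0$ the three terms are of order $\epsilon^2$, $\epsilon^4$, and $\epsilon$. For $b\neq0$ we have $P(C=1\mid b)=\frac12+O(\epsilon)$, the diagonal cells have $P(C=1\mid a,b)=\frac12$, and the other cells have mass $O(\epsilon)$.

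For the tree with center $A$, the cell $(a,b,c)=(0,1,1)$ alone contributes $\frac15+o(1)$. For the tree with center $C$, the cell $(1,2,0)$ contributes $\frac1{15}+o(1)$.

Under $p'$ the roles of $A$ and $B$ are reversed. A rule must select the same tree for $p$ and $p'$, so for one of them it loses a factor $\Omega(1/\epsilon)$. Adding the same sufficiently small number to all cells makes both distributions strictly positive and preserves these properties. □

## 4 Conclusions

I showed that the condition under which an edge evaluation measure identifies a tree-structured perfect map also controls its behavior on all other distributions. The tree found is within the factor $3\kappa-2$ of the best one. Furthermore, the edges it misses from any tree $G$ have total strength at most $3\kappa D(G)$. Neither bound depends on the number of attributes.

For mutual information this gives a sample bound that adapts to the distance of the distribution from a tree. For the $\chi^2$ measure it answers Borgelt's question in two parts. Exact optimality fails, both for the Kullback–Leibler divergence and for the $\chi^2$ distance. However, the Kullback–Leibler optimum is attained up to a factor that can be read from the two-dimensional marginals.

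Two questions remain open. The best factor in Theorem 1(a) lies between $(3\kappa-1)/2$ and $3\kappa-2$, and I have not determined it. Nor have I treated approximation by polytrees.
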